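# A short analysis of the Hassin–Rubinstein algorithm for the weighted $P_4$ partition problem

Claude

*Autonomous unpublished manuscript*

**Abstract**

Monnot and Toulouse determined the worst-case ratios of the two-matching algorithm of Hassin and Rubinstein on several versions of the weighted $P_4$-partition problem. We give a simpler, self-contained proof of all these ratios and of their tightness. The simplification concerns graphs with two edge weights, which account for most of the original analysis. There, a single bound on the error of the algorithm leads to the differential ratio $2/3$ and, for weights 1 and 2, to the standard ratios $9/10$ (maximization) and $7/6$ (minimization). It also gives the tight standard ratios of the algorithm for any two positive weights.

*Key words:* path partition, matching, approximation algorithms, standard ratio, differential ratio.

## 1 Introduction

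### 1.1 The weighted $P_4$-partition problem and earlier work

An instance of the weighted $P_4$-partition problem, $\mathrm{P_4P}$, is a complete graph $K_{4n}$ with edge weights $w$. A solution is a set of $n$ vertex-disjoint paths on four vertices, and its weight is the sum of the weights of its $3n$ edges. Each path has two *end edges* and one *middle edge*. The goal is to maximize the weight ($\mathrm{MaxP_4P}$) or to minimize it ($\mathrm{MinP_4P}$). We write $\mathrm{MinMetricP_4P}$ when $w$ is nonnegative and obeys the triangle inequality. We add the subscript $a,b$ when every weight is one of two numbers $a<b$, and call such instances *bi-valued*. All these problems are **NP**-hard [2].

Hassin and Rubinstein [3] obtained the ratio $3/4$ for $\mathrm{MaxP_4P}$ by computing two optimum matchings. Monnot and Toulouse [4] (see also the survey [5]) showed that the same algorithm performs well on other versions of the problem and under a second measure of quality. Their main result, which we reprove, is that the algorithm has the following ratios and that each of them is tight.

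| Problem | Measure | Ratio | In [4] | Here |
|---|---|---|---|---|
| $\mathrm{MaxP_4P}$, $w\ge 0$ (ratio due to [3]) | standard | $3/4$ | Theorem 5 | Theorem 2 |
| $\mathrm{MinMetricP_4P}$ | standard | $3/2$ | Theorem 4 | Theorem 2 |
| $\mathrm{P_4P}$, either goal | differential | $1/2$ | Theorem 6 | Theorem 3 |
| $\mathrm{MaxP_4P}_{1,2}$ | standard | $9/10$ | Theorem 9 | Theorem 5 |
| $\mathrm{MinP_4P}_{1,2}$ | standard | $7/6$ | Theorem 9 | Theorem 5 |
| $\mathrm{P_4P}_{a,b}$, either goal | differential | $2/3$ | Theorem 16 | Theorem 8 |

For the first row, tightness is stated by Zhao and Xiao [6]. They also apply the first structural lemma of [4] to 4-cycle packing, and reach $14/17$ for metric maximization with another algorithm. Their general transfer from weights $0,1$ to weights $1,2$ turns $3/4$ into $7/8$, so it does not recover $9/10$. We know of no earlier proof of the last three rows other than that of Monnot and Toulouse.

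### 1.2 Approximation measures

For a given instance, let $\mathrm{opt}$, $\mathrm{wor}$ and $\mathrm{apx}$ be the weights of a best solution, a worst solution and the computed solution. An algorithm is a *$\rho$-standard approximation* if it always satisfies $\mathrm{apx}\ge\rho\,\mathrm{opt}$ when maximizing, or $\mathrm{apx}\le\rho\,\mathrm{opt}$ when minimizing. This measure is used for nonnegative weights only. An algorithm is a *$\delta$-differential approximation* [1] if it always satisfies
$$|\mathrm{apx}-\mathrm{wor}|\ge\delta\,|\mathrm{opt}-\mathrm{wor}|.$$
Here the weights may be arbitrary reals.

Our guarantees hold however the algorithm breaks ties. As in [4], a ratio is *tight* if some run on some instance attains it.

### 1.3 Contribution and organization of the paper

Section 2.1 recalls the algorithm. Sections 2.2 and 2.3 treat general weights. They follow [4], except that its cycle-merging procedure is phrased as an extremal choice.

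The new argument is in Sections 2.4 and 2.5, on bi-valued instances. For these, [4] first normalizes the optimal solution and proves a second structural lemma by another exchange procedure (Property 7 and Lemma 8 there). It then builds a poor solution in five stages, and compares that solution with the optimum through five classes of paths and a parity argument (Lemmas 14 and 15 there).

We avoid these steps by measuring both the best and the worst solution from the computed one. After rescaling to a maximization problem with weights 0 and 1, we exhibit one number $\mu$ such that
$$2(\mathrm{opt}-\mathrm{apx})\ \le\ \mu\ \le\ \mathrm{apx}-\mathrm{wor}.$$
The left inequality follows at once from the general case, so no second structural lemma is needed. The right inequality comes from a single greedy pairing of paths. The local rearrangements that we apply to the paths appear in Section 3.5 of [4]; what changes is how their effect is bounded and added up. Tight instances are included for completeness, and we claim no novelty for them.

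## 2 Analysis of the two-matching algorithm

### 2.1 The algorithm

The algorithm first computes an optimum weight perfect matching $M$ of $K_{4n}$. We call its $2n$ edges *blocks*. A *completion* of $M$ is a set of $n$ edges that join the blocks in pairs, and thus form a solution together with $M$. The algorithm then computes an optimum weight completion $R$. This is a perfect matching problem on the blocks, in which two blocks are linked by the best of the four edges between them. The output is $T=M\cup R$. We put
$$p=w(M),\qquad q=w(R),\qquad\text{so that}\qquad \mathrm{apx}=p+q .$$

All perfect matchings have the same number of edges, and so do all completions and all solutions. Hence an increasing affine change of the weights preserves the possible runs of the algorithm and their differential ratios. The same is true of negating the weights and reversing the goal.

### 2.2 General weights under the standard ratio

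Fix an optimal solution $T^*$. Close each of its paths $(x,y,z,t)$ into a 4-cycle, called a *square*, by adding the edge $tx$. Let $c$ be the total weight of the $n$ added edges.

**Lemma 1** *For arbitrary real weights, if the goal is to maximize, then*
$$\mathrm{opt}+c\le 2p\qquad\text{and}\qquad \mathrm{opt}+c\le p+2q. \tag{1}$$
*If the goal is to minimize, both inequalities are reversed.*

**Proof** (after [4, Lemma 3]). By negating the weights, it is enough to treat maximization. Choose two opposite edges in each square. The chosen edges form a perfect matching $N$, the other edges of the squares form a perfect matching $N'$, and $w(N)+w(N')=\mathrm{opt}+c$. Both matchings weigh at most $p$, which gives the first inequality. For the second, it suffices to find a choice with $w(N)\le 2q$.

The multigraph $M+N$ is a disjoint union of alternating cycles, a common edge counting as a cycle of length 2. Make the choice so that there are as few cycles as possible. The two chosen edges of any square then lie on the same cycle, since otherwise choosing the other two edges would merge two cycles into one. So every cycle has an even number of edges of $N$. Color these edges alternately red and blue along each cycle. Each color class is a completion of $M$, and therefore $w(N)\le2q$. ∎

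**Theorem 2** *The algorithm is a $\frac34$-standard approximation for* $\mathrm{MaxP_4P}$ *with nonnegative weights, and a $\frac32$-standard approximation for* $\mathrm{MinMetricP_4P}$. *Both ratios are tight.*

**Proof.** Write $4\,\mathrm{apx}=2p+2(p+2q)$ and apply Lemma 1. When maximizing, $4\,\mathrm{apx}\ge3(\mathrm{opt}+c)\ge3\,\mathrm{opt}$. When minimizing, the triangle inequality gives $c\le\mathrm{opt}$, so $4\,\mathrm{apx}\le3(\mathrm{opt}+c)\le6\,\mathrm{opt}$.

For tightness, label the vertices of $K_4$ with $0,0,1,1$, and let each edge weigh the sum of the labels of its ends. This instance $I_0$ is metric. A path weighs 2 plus the labels of its two inner vertices, so the extreme solution weights are 2 and 4. All perfect matchings weigh 2. Under either goal, the algorithm may therefore match equal labels, and it then returns a path of weight 3. ∎

### 2.3 General weights under the differential ratio

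**Theorem 3** *The algorithm is a $\frac12$-differential approximation for* $\mathrm{MaxP_4P}$ *and* $\mathrm{MinP_4P}$. *This ratio is tight.*

**Proof.** We may assume that the goal is to maximize. Replace each path $(x,y,z,t)$ of $T^*$ by $(y,x,t,z)$. The new solution consists of a perfect matching and the $n$ added edges, so $\mathrm{wor}\le p+c$. Adding the second inequality of (1) gives $\mathrm{opt}+\mathrm{wor}\le2p+2q=2\,\mathrm{apx}$. The run on $I_0$ described above attains equality. ∎

### 2.4 Two weights under the standard ratio

Consider an instance with weights $a<b$. We *normalize* it by replacing $w$ with $(w-a)/(b-a)$ if the goal is to maximize, and with $(b-w)/(b-a)$ if it is to minimize. In both cases we obtain an instance of $\mathrm{MaxP_4P}_{0,1}$ with the same runs.

From now on, $w,p,q,\mathrm{opt},\mathrm{apx}$ and $\mathrm{wor}$ refer to the normalized instance, and a *1-edge* is an edge of weight 1. Set
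$$g=\mathrm{opt}-\mathrm{apx},\qquad \mu=\min\{\,p,\ n,\ 2(n-q)\,\}.$$

**Lemma 4** *Every run on an instance of* $\mathrm{MaxP_4P}_{0,1}$ *satisfies $2g\le\mu$.*

**Proof.** Since $c\ge0$, (1) gives $g\le p-q$ and $g\le q$. The end edges of $T^*$ weigh at most $p$ and its middle edges at most $n$, so $g\le n-q$. Adding $g\le q$ to the other two bounds gives $2g\le p$ and $2g\le n$. ∎

**Theorem 5** *For $0<a<b$, the algorithm is a $\frac{3a+3b}{2a+4b}$-standard approximation for* $\mathrm{MaxP_4P}_{a,b}$ *and a $\frac{5a+b}{6a}$-standard approximation for* $\mathrm{MinP_4P}_{a,b}$. *Both ratios are tight. For weights 1 and 2, they are $\frac9{10}$ and $\frac76$.*

**Proof.** Let $\mathrm{OPT}$ be the optimum for the original weights. The original weight of $T$ differs from $\mathrm{OPT}$ by $(b-a)g$. We have $n\ge2g$ by Lemma 4, and $\mathrm{opt}\ge4g$ by Theorem 2. Hence
$$\begin{aligned}
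\mathrm{OPT}&=3na+(b-a)\,\mathrm{opt}\ \ge\ (2a+4b)\,g &&\text{when maximizing,}\\
\mathrm{OPT}&\ge 3na\ \ge\ 6a\,g &&\text{when minimizing.}
\end{aligned}\tag{2}$$
The relative errors are thus at most $\frac{b-a}{2a+4b}$ and $\frac{b-a}{6a}$, which gives the stated ratios.

For tightness, we describe two normalized instances on the vertices $1,\dots,8$.

* In $I_1$, the 1-edges are all the edges at vertex 1 and those of the triangle $\{2,3,4\}$. No matching contains three 1-edges, so the algorithm may take $M=\{12,34,56,78\}$, with $p=2$. Every 1-edge outside $M$ meets the block $12$, so $q=1$ and $\mathrm{apx}=3$. The paths $(2,3,4,5)$ and $(6,1,7,8)$ have total weight $4=2p$, so $\mathrm{opt}=4$. Equality holds in the first line of (2).

* In $I_2$, the 1-edges are $36$ and those of the path $(1,2,\dots,8)$. Then $\mathrm{opt}=6$, which means $\mathrm{OPT}=6a$ when minimizing. The algorithm may take $M=\{12,36,45,78\}$, with $p=4$. Every 1-edge outside $M$ meets the block $36$, so $q=1$ and $\mathrm{apx}=5$. Equality holds in the second line of (2). ∎

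### 2.5 Two weights under the differential ratio

We now rearrange $T$ so that it loses weight at least $\mu$. Call a path of $T$ *full* if it has weight 3, and *open* if its middle edge has weight 0. There are $n-q$ open paths. By the optimality of $R$, no 1-edge joins the two blocks of an open path. By the optimality of $M$, any two distinct blocks $xy$ and $zt$ satisfy
$$w(yz)+w(tx)\le w(xy)+w(zt). \tag{3}$$

**Property 6** *The following rearrangements are possible, each into 4-vertex paths that partition the same vertices.*

*(i) A path of $T$ that is not full can lose at least the total weight of its two blocks.*

*(ii) A full path and an open path can together lose at least 2.*

**Proof.** For (i), let the path be $(x,y,z,t)$. We need a path on these vertices of weight at most $w(yz)$. If $w(yz)=0$, then $(x,z,y,t)$ has weight 0. If $w(yz)=1$, then one block, say $zt$, has weight 0. By (3), the path $(y,z,t,x)$ then weighs at most $w(xy)\le1$.

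For (ii), let $u_1u_2$, $v_1v_2$ be the blocks of the full path, and $x_1x_2$, $y_1y_2$ those of the open path. A 1-edge between $u_1u_2$ and $x_1x_2$, together with a 1-edge between $v_1v_2$ and $y_1y_2$, could replace the two middle edges and improve $R$. By symmetry, we may thus assume that no 1-edge joins $v_1v_2$ to $y_1y_2$. By (3), the two paths $(u_i,x_i,y_i,v_i)$, $i=1,2$, then have total weight
$$w(u_1x_1)+w(u_2x_2)\le 1+w(x_1x_2).$$
The two original paths weigh at least $3+w(x_1x_2)$. ∎

**Lemma 7** *Every run on an instance of* $\mathrm{MaxP_4P}_{0,1}$ *satisfies $\mathrm{apx}-\mathrm{wor}\ge\mu$.*

**Proof.** Pair full paths with open paths, taking the lightest open paths first, until one of the two kinds runs out. Apply Property 6(ii) to every pair, and Property 6(i) to every unpaired path that is not full.

If all open paths are paired, the loss is at least $2(n-q)$. Otherwise all full paths are paired, and there are two possibilities.

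* *Every paired open path has weight 0.* Then the four blocks of each pair have total weight 2. So each pair, like each unpaired path, loses at least the weight of its blocks. The loss is at least $p$.

* *Some paired open path has positive weight.* Paths of weight 0 are open and were taken first, so every unpaired path has positive weight. By (3) it has a block of weight 1, and so it loses at least 1. Since each pair loses at least 2, the loss is at least $n$. ∎

**Theorem 8** *For all reals $a<b$, the algorithm is a $\frac23$-differential approximation for* $\mathrm{MaxP_4P}_{a,b}$ *and* $\mathrm{MinP_4P}_{a,b}$. *This ratio is tight.*

**Proof.** Normalization preserves the differential ratio. Lemmas 4 and 7 give $\mathrm{apx}-\mathrm{wor}\ge2(\mathrm{opt}-\mathrm{apx})$, that is,
$$\mathrm{apx}-\mathrm{wor}\ge\tfrac23\,(\mathrm{opt}-\mathrm{wor}).$$

For tightness, return to the run on $I_1$, where $\mathrm{opt}=4$ and $\mathrm{apx}=3$. Every solution uses a 1-edge at vertex 1, and the paths $(1,5,2,6)$ and $(3,7,4,8)$ have total weight 1. Hence $\mathrm{wor}=1$, and the ratio is exactly $2/3$. ∎
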